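# How Much Is the Belief State Worth? Age of Information in Uplink Networks with Unobserved Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point polls $N$ nodes over unreliable links, one node per slot. Updates reach the nodes as independent Bernoulli processes, and the access point learns about them only from the timestamps of delivered packets. Liu, Zhang, Gong and Chen compressed this information into a two-dimensional belief state. We ask how much any policy can gain from it, compared with a *blind* policy that sees only which transmissions succeed.

The expected weighted sum age of information of a blind policy is at least the sum of an explicit arrival term $R_A$ and an explicit polling term $R_P$. We prove that in every such network, at every load, no policy using timestamps does better than $\max\{R_A+0.7R_P,\ 0.78R_A+R_P\}$. Consequently, the optimal randomized policy and a suitably weighted Max-Weight policy are within a factor $2$ of the partially observed optimum. The earlier guarantees were $4$ and $2/\lambda_{\min}$, and the factor $2$ is tight for the randomized policy. A blind policy is within $1.15+O(1/N)$ of that optimum when the weights and link reliabilities have bounded ratios.

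Finally, in symmetric networks with $N\to\infty$ at a small load $\rho$, the optimal coefficient of $R_P$ is $\frac{\pi}{4}\bigl(1-\frac{\rho}{9}\ln\frac1\rho+O(\rho)\bigr)$. The best universal coefficient is therefore at least $0.7$ and strictly below $\pi/4$. We do not determine its exact value.

**Index Terms:** Age of information, multiuser scheduling, partial observations, lower bounds, value of information.

## I. Introduction

The age of information (AoI) at a receiver is the age of the freshest update it holds [2]. When many sources share a channel, the AoI depends on the order in which they are served, and hence on what the scheduler knows about them.

In downlink networks the scheduler sees the waiting packets. Kadota et al. [3] analyzed randomized and Max-Weight policies for sources that generate updates at will. For Bernoulli arrivals, Kadota and Modiano [4] derived a lower bound $L_B$ and showed that the optimal Randomized Scheduling (RS) policy is within a factor $4$ of it.

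In uplink networks the arrivals are hidden from the access point (AP). Liu, Zhang, Gong and Chen [1] showed that the AP's belief about a node is determined by the last observed packet age and the time since that observation. Their Partially Observable Max-Weight (POMW) policy uses this belief state and is within a factor $2/\lambda_{\min}$ of $L_B$, where $\lambda_{\min}$ is the smallest arrival rate. Zhao and Kadota [5] gave guarantees for renewal arrivals and for Max-Weight scheduling on estimated ages; their ratio for Bernoulli arrivals is $4$. Belief-based schedulers have also been developed for multiuser MIMO [6] and for 5G [7].

These works leave open *how much the belief state is worth*. Since arrivals are memoryless, a timestamp does not predict the next arrival. It does predict the value of that arrival, because a new packet helps more when it replaces an older one. The lower bounds in [1], [4]–[6] cannot isolate this effect, since they also apply to a scheduler that sees every arrival. Our contributions, all in the model of [1], are as follows.

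- We prove a closed-form lower bound that exploits the AP's ignorance of arrivals (Theorem 1). It holds for every policy and for all network sizes, weights, arrival rates and reliabilities.
- We deduce that RS and a suitably weighted POMW policy are within a factor $2$ of the partially observed optimum. We also give a blind policy that is within $1.15+O(1/N)$ when weights and reliabilities have bounded ratios (Corollary 1). In such networks, as $N\to\infty$, timestamps can save at most $13\%$ of the AoI and at most $30\%$ of its polling term.
- For large symmetric networks we find the second-order term of the optimum at small load (Theorem 2). Its sign shows that the relative saving on the polling term is not maximized in the limit of vanishing load.

Several ideas come from earlier work. Our starting identity (3) is the decomposition of [4, Prop. 2]. It contains a product of packet age and inter-delivery time, which $L_B$ replaces by its trivial lower bound and which we control. Sun et al. [8] exploited this product by adapting waiting times to the age of the last delivered packet. The form of the belief also appears in Shao et al. [9]. Zhu et al. [10] proved an information-dependent lower bound for a different setting, with missing acknowledgements and generate-at-will traffic. The leading constant in Theorem 2 is what Keller's square-root rule for inspections [11] suggests. Our blind policy is a randomized form of the virtual-time schedules used in data broadcast [12].

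***Notations:*** $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$. The node index is dropped when one node is considered.

## II. System Model and Problem Formulation

### A. System Model

Time is slotted, with $t=0,1,\dots$. In each slot, node $i\in\{1,\dots,N\}$ receives an update with probability $\lambda_i\in(0,1]$, and it stores only its latest update. The AP polls at most one node per slot. The polled node sends its stored packet, whether or not that packet was delivered before, and succeeds with probability $p_i\in(0,1]$. We call every success a *delivery*. All arrivals and channel outcomes are independent.

The local age $d_{t,i}$ and the AoI $D_{t,i}$ start from $d_{0,i}=D_{0,i}=1$ and evolve as

$$
d_{t+1,i}=\begin{cases}1,&\text{arrival in slot }t,\\ d_{t,i}+1,&\text{otherwise,}\end{cases}
\qquad
D_{t+1,i}=\begin{cases}d_{t,i}+1,&\text{delivery in slot }t,\\ D_{t,i}+1,&\text{otherwise.}\end{cases}
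$$

### B. Policies and Performance Metric

The AP sees whether each poll succeeds, and a delivery in slot $t$ reveals $d_{t,i}$. A *policy* is any randomized rule based on this history. It is *blind* if it ignores the revealed ages.

For weights $\omega_i>0$, the expected weighted sum AoI (EWSAoI) of a policy $\eta$ is

$$
R^\eta=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\omega_i\,\mathbb E D_{t,i},
$$

and $R^*=\inf_\eta R^\eta$. Put

$$
S=\sum_i\sqrt{\omega_i/p_i},\qquad \mu_i=\frac{\sqrt{\omega_i/p_i}}{S},\qquad \delta=\frac{2\sum_i\omega_i}{p_{\min}S^2},
\tag{1}
$$

and define the *arrival term* and the *polling term* by

$$
R_A=\frac1N\sum_i\omega_i\Bigl(\frac1{\lambda_i}+\frac12\Bigr),\qquad R_P=\frac{S^2}{2N}.
\tag{2}
$$

Note that $\delta\le\frac2N\cdot\frac{\omega_{\max}p_{\max}}{\omega_{\min}p_{\min}}$.

## III. Reduction to a Polled Poisson Source

### A. Inter-Delivery Intervals

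Fix a policy, a node and a horizon $T$. Let $0=\tau_0<\tau_1<\dots<\tau_M=T$, where the interior points are the node's delivery slots in $\{1,\dots,T-1\}$. Put $X_n=\tau_{n+1}-\tau_n$. Since $D_t=d_{\tau_n}+t-\tau_n$ for $\tau_n<t\le\tau_{n+1}$,

$$
\sum_{t=1}^TD_t=\frac T2+\sum_{n<M}\Bigl(d_{\tau_n}X_n+\frac{X_n^2}2\Bigr).
\tag{3}
$$

In all lower bounds we pass to a sequence of horizons along which $\mathbb EM/T$ converges for every node, with limit $q_i$ for node $i$. The scheduling constraint gives $\sum_iq_i/p_i\le1$. By the Cauchy–Schwarz inequality,

$$
\liminf\frac1T\,\mathbb E\sum_nX_n^2\ge\frac1q,\qquad\quad \frac1N\sum_i\frac{\omega_i}{2q_i}\ge R_P.
\tag{4}
$$

We may assume $R^\eta<\infty$, so that every $q_i$ is positive.

### B. Poisson Embedding

Suppose $\lambda<1$, and put $\nu=-\ln(1-\lambda)\ge\lambda$. Let slot $t$ occupy the interval $(\nu t,\nu(t+1)]$. We realize the arrival slots as the nonempty slots of a unit-rate Poisson process, with slot $-1$ conditioned to be nonempty. The configurations of points inside the nonempty slots are drawn independently of everything else.

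Let $\xi_s$ be the time since the last point. This is a Markov process, and when it starts from $k$,

$$
\mathbb E_kf(\xi_s)=e^{-s}f(k+s)+\int_0^se^{-u}f(u)\,du.
\tag{5}
$$

The $n$-th interval has initial age $k_n=\xi_{\nu\tau_n}$ and length $x_n=\nu X_n$. This pair is a continuous version of the belief state of [1]. Write

$$
\langle f\rangle=\frac1{\nu T}\,\mathbb E\sum_{n<M}f(k_n,x_n),
$$

so that $\langle x\rangle=1$ and $\langle1\rangle\to q/\nu$. With $P=1-e^{-x}$ and $\psi=x-P$, define

$$
\begin{aligned}
G(k,x)&=\int_0^x\mathbb E_k\xi_s\,ds=x+(k-1)P,\\
F(k,x)&=2\int_0^xG(k,s)\,ds=x^2+2(k-1)\psi,\\
H(k,x)&=\int_0^x\mathbb E_k\sqrt{\xi_s}\,ds.
\end{aligned}
$$

**Proposition 1.** *Under every policy, the following hold as $T\to\infty$.*

*(a) $\langle G\rangle\to1$ and $\langle H\rangle\to\sqrt\pi/2$.*

*(b) $\langle V(k)-\mathbb E_kV(\xi_x)\rangle\to0$ whenever $\int_0^\infty e^{-u}|V(u)|\,du<\infty$.*

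*(c) The average AoI satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb ED_t=\frac1\lambda+\frac12+\frac{\langle kx+x^2/2\rangle-1}{\nu}=\frac1\lambda+\frac12+\frac{\langle F\rangle}{2\nu}+o(1).
$$

*Proof:* See Appendix A. ∎

Partial observation enters here: the length of each interval does not depend on the node's arrivals inside it.

## IV. Random-Phase Policy

The *Random-Phase (RP) policy* is blind and does not use the arrival rates. It operates as follows.

1. Put $q_i=p_i\mu_i$ and draw independent phases $U_i$, uniform on $(0,1)$.
2. Give node $i$ a token at each virtual time $(n+U_i)/q_i$, $n=0,1,\dots$.
3. Process all tokens in order of virtual time. For each token, poll its owner until a delivery occurs.

**Proposition 2.** *Every blind policy has EWSAoI at least $R_A+R_P$, and*

$$
R^{RP}\le R_A+(1+\delta)R_P.
$$

*Proof:* See Appendix B. ∎

Thus, when $\delta$ is small, $R_A+R_P$ is essentially the best performance available without timestamps.

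## V. Performance Analyses

### A. A Lower Bound for Partial Observations

**Theorem 1.** *In every network of Section II,*

$$
R^*\ge\max\{R_A+0.7R_P,\ \ 0.78R_A+R_P\}\ge0.87\,(R_A+R_P).
$$

*Proof:* See Appendix C for the first inequality. For the second, average the two bounds with weights $0.42$ and $0.58$. ∎

### B. Performance Guarantees

The optimal RS policy polls node $i$ with probability $\mu_i$ in every slot. Its EWSAoI is

$$
R^{RS}=\frac1N\Bigl(\sum_i\frac{\omega_i}{\lambda_i}+S^2\Bigr);
\tag{6}
$$

see [4, Th. 5], restated for the present model in [1, Th. 1]. The POMW policy polls a node maximizing $\beta_ip_iG_{t,i}$, where $G_{t,i}$ is the conditional mean of $D_{t,i}-d_{t,i}$ given the AP's history. We take $\beta_i=\omega_i/(p_i\mu_i)$. When all arrival rates are equal, this is the policy of [1, Th. 2].

**Corollary 1.** *In every network of Section II:*

*(i) $R^{RS}\le2R^*$, and $R^{POMW}\le2R^*$ for the above weights. For RS, the constant $2$ cannot be lowered.*

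*(ii) $R^{RP}\le(1.15+\delta)R^*$ and $R^{RP}-R_A\le\frac{10}7(1+\delta)(R^*-R_A)$.*

*Proof:* By (6) and Theorem 1, $R^{RS}\le R_A+2R_P\le2R^*$.

For POMW we use the standard drift comparison [4], [5]. The conditional drift of $\sum_i\beta_iD_{t,i}$ is

$$
\sum_i\beta_i-\max_i\beta_ip_iG_{t,i}\le S^2-\sum_i\mu_i\beta_ip_iG_{t,i}=S^2-\sum_i\omega_iG_{t,i}.
$$

Since $\mathbb EG_{t,i}\ge\mathbb ED_{t,i}-1/\lambda_i$, summing over $t$ gives $R^{POMW}\le R^{RS}$.

If $\omega_i=p_i=\lambda_i=1$, then $R^{RS}=N+1$, while round robin attains $(N+3)/2$. This proves tightness for RS. Part (ii) follows from Proposition 2, Theorem 1 and $1/0.87<1.15$. ∎

**Remark 1.** The earlier guarantees are measured against

$$
L_B=\min\Bigl\{\frac1{2N}\sum_i\omega_i\Bigl(\frac1{q_i}+3\Bigr):\ \sum_i\frac{q_i}{p_i}\le1,\ \ 0<q_i\le\lambda_i\Bigr\},
$$

so they also hold against a fully informed scheduler. Ours are measured against $R^*$, the optimum of the problem posed in [1]. They could not be proved through $L_B$. Indeed, for $\omega_i=p_i=1$ and $\lambda_i=1/N$ we have $L_B=(N+3)/2$, whereas Theorem 1 gives $R^*\ge1.35N$. Hence no policy has a universal ratio below $2.7$ against $L_B$.

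### C. How Far the Coefficient 0.7 Can Be Raised

Fix $p\in(0,1]$ and consider the symmetric networks with $\omega_i=1$, $p_i=p$ and $\lambda_i=\rho p/N$. The load $\rho$ is the total arrival rate divided by the delivery capacity. Let $c^-(\rho)$ and $c^+(\rho)$ be the lower and upper limits of $(R^*-R_A)/R_P$ as $N\to\infty$. For the best blind policy, the corresponding limit is $1$ by Proposition 2.

**Theorem 2.** *As $\rho\to0$,*

$$
c^\pm(\rho)=\frac\pi4\Bigl(1-\frac\rho9\ln\frac1\rho+O(\rho)\Bigr).
$$

*In particular, the largest $c$ for which $R^*\ge R_A+cR_P$ holds in every network satisfies $0.7\le c<\pi/4$.*

*Proof:* See Appendix D. ∎

**Remark 2.** The logarithm has a simple source. An arrival early in an interval waits longest for its poll, but it replaces a slightly younger packet than a late arrival does. For $x\ll k\ll1$, this lowers the cost of the interval by a fraction of about $x/(6k)$. The mean of $1/k$ under the exponential law diverges logarithmically, and the divergence is cut off at $k\approx\rho^{2/3}$.

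## VI. Numerical Results

The table evaluates the bounds for $N=30$, $\omega_i=1$ and $p_i=0.8$, with a common arrival rate $\lambda$. No simulation is involved.

| $\lambda$ | Lower bound $L_B$ | Lower bound, Theorem 1 | Upper bound on $R^{RP}$ | $R^{RS}$ |
|---|---|---|---|---|
| 0.025 | 21.50 | 53.62 | 60.5 | 77.5 |
| 0.1 | 20.25 | 26.94 | 30.5 | 47.5 |
| 0.5 | 20.25 | 20.70 | 22.5 | 39.5 |

At $\lambda=0.025$, the bound $L_B$ leaves room for a belief-based policy to beat RP by a factor of $2.8$. Theorem 1 reduces that factor to $1.13$.

## VII. Conclusions

With unobserved Bernoulli arrivals, timestamps have limited value at every load. In large networks with comparable weights and reliabilities, they save at most $13\%$ of the EWSAoI. The largest fraction of the polling term that they can save in such networks is more than $1-\pi/4\approx21.5\%$ and at most $30\%$. The same lower bound gives a factor-$2$ guarantee for RS and for suitably weighted POMW in every network. The best constants in Theorem 1 and the exact worst-case ratio of POMW remain open.

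## Appendix A: Proof of Proposition 1

Condition on the channel outcomes, the other nodes' arrivals and the policy's random choices. The AP learns nothing about this node's arrivals between deliveries, so $\tau_{n+1}$ is determined by the Poisson points up to time $\nu\tau_n$. By the strong Markov property, given the past and $x_n$, the process $\xi$ on the $n$-th interval has the law (5) started from $k_n$. Therefore

$$
\Bigl\langle\int_0^x\mathbb E_kf(\xi_s)\,ds\Bigr\rangle=\frac1{\nu T}\int_0^{\nu T}\mathbb Ef(\xi_s)\,ds,
\tag{7}
$$

$$
\langle V(k)-\mathbb E_kV(\xi_x)\rangle=\frac{\mathbb EV(\xi_0)-\mathbb EV(\xi_{\nu T})}{\nu T}.
$$

The density of $\xi_s$ equals $e^{-u}$ for $u<s$ and never exceeds $e^{-u}/\lambda$. This proves (a) and (b).

Next, $\nu d_t-\xi_{\nu t}$ is the position of the last point within its slot. Given the slotted history, its mean is $\nu/\lambda-1$. Substitution in (3) gives the first equality in (c). The second follows from (a) and the identity $kx+x^2/2=F/2+G$. ∎

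## Appendix B: Proof of Proposition 2

Under a blind policy, the delivery times are independent of the arrivals. Since $\mathbb Ed_t=(1-(1-\lambda)^{t+1})/\lambda$,

$$
\mathbb E\sum_nd_{\tau_n}X_n=\frac T\lambda-\frac1\lambda\,\mathbb E\sum_n(1-\lambda)^{\tau_n+1}X_n.
\tag{8}
$$

By Cauchy–Schwarz, the last term is $O\bigl((\mathbb E\sum_nX_n^2)^{1/2}\bigr)$. This is $O(\sqrt T)$ when the EWSAoI is finite. The lower bound now follows from (3) and (4).

Under RP, let $X$ be the time between two consecutive deliveries of node $i$. Let $n_j$ count the tokens of node $j$ in the corresponding half-open virtual window of length $1/q_i$, so that $n_i=1$. Given $U_i$, the $n_j$ are independent. Each has mean $q_j/q_i$ and takes only the two integer values nearest to that mean, so $\operatorname{Var}n_j\le q_j/q_i$. A token of node $j$ takes a geometric number of slots with mean $1/p_j$. As $\sum_jq_j/p_j=1$,

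$$
\mathbb EX=\frac1{q_i},\qquad
\operatorname{Var}X=\sum_j\frac{(1-p_j)\,\mathbb En_j+\operatorname{Var}n_j}{p_j^2}\le\frac2{q_i\,p_{\min}}.
$$

Given the phases, the time of the $n$-th delivery of node $i$ is a sum of $O(n)$ independent geometric variables, with mean $n/q_i+O(1)$. For $n=\lceil(1+\varepsilon)q_iT\rceil$, it is less than $T$ with exponentially small probability. Letting $\varepsilon\to0$ gives

$$
\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\sum_nX_n^2\le\frac{q_i\,\mathbb EX^2}2\le\frac1{2q_i}+\frac1{p_{\min}}.
$$

The upper bound follows from (3), (8) and $\sum_i\omega_i/q_i=S^2$. ∎

## Appendix C: Proof of Theorem 1

By (4), it suffices to show that the average AoI of each node is asymptotically at least both of

$$
\frac1\lambda+\frac12+\frac{0.7}{2q}\qquad\text{and}\qquad\frac{0.78}\lambda+\frac12+\frac1{2q}.
\tag{9}
$$

For $\lambda=1$ we have $d_t\equiv1$, and (9) follows from (3) and (4). Assume $\lambda<1$.

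### A. Inequalities for One Interval

Put $\Gamma=\int_0^xue^{-u}(x-u)\,du=2\psi-xP>0$. Direct computation gives

$$
xG=F+(1-k)\Gamma,\qquad F=(x+2k)\psi-\Gamma,
\tag{10}
$$

$$
2x\psi-(6+x)\Gamma=\frac12\int_0^xu^2(x-u)^2e^{-u}\,du\ge0.
$$

The last two relations imply

$$
\frac F\Gamma\ge2+k+\frac x2+\frac{6k}x.
\tag{11}
$$

By (5), the expected occupation measure of $\xi$ on the interval has two parts. The part before the first arrival has mass $P$ and first moment $G-\Gamma$. The remaining part has density $e^{-u}(x-u)^+$, mass $\psi$ and first moment $\Gamma$.

A decreasing probability density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,\theta)$. By Jensen's inequality, a variable $Y$ with such a density satisfies $(\mathbb E\sqrt Y)^2\le\frac89\mathbb EY$. Hence

$$
H\le\sqrt{P(G-\Gamma)}+\sqrt{\tfrac89\psi\Gamma},\qquad\text{so}\qquad H^2\le\Bigl(x-\frac\psi9\Bigr)G.
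$$

Using (10) and $\psi/x\ge P/2$, we obtain

$$
\frac{H^2}F\le1-\frac P{18}+(1-k)^+\frac\Gamma F.
\tag{12}
$$

Let $b(k)=\frac3{16}\ln^+(1/k)$. We claim that for all $k,x>0$,

$$
(1-k)^+\frac\Gamma F\le b(k)-b(k+x).
\tag{13}
$$

There are three cases.

- If $k\ge1$, both sides vanish.
- If $k+x\le1$, put $t=x/k$. By (11), it suffices to show $\frac t{2t+6}\le\frac3{16}\ln(1+t)$. Both sides vanish at $t=0$, and comparing derivatives reduces the claim to $(t-1)^2\ge0$.
- If $k<1<k+x$, then (11) gives $F/\Gamma\ge2+k+2\sqrt{3k}\ge\frac43(1+\sqrt k)^2$. The left side of (13) is therefore at most $\frac34\cdot\frac{1-\sqrt k}{1+\sqrt k}$. This is at most $\frac3{16}\ln(1/k)$, by the inequality $\ln y\ge2\frac{y-1}{y+1}$ at $y=k^{-1/2}$.

### B. The First Bound in (9)

By (5), $\mathbb E_kb(\xi_x)\le b(k+x)+\int_0^xe^{-u}b(u)\,du$. Thus (12) and (13) give

$$
\frac{H^2}F\le1+\int_0^xe^{-u}\Bigl(b(u)-\frac1{18}\Bigr)du+b(k)-\mathbb E_kb(\xi_x).
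$$

The integrand is positive exactly when $u<u_0=e^{-8/27}$, and $u_0<3/4$. Using $e^{-u}\le1-u+u^2/2$, the integral is at most

$$
\frac3{16}\int_0^{u_0}e^{-u}\ln\frac{u_0}u\,du\le\frac3{16}\Bigl(u_0-\frac{u_0^2}4+\frac{u_0^3}{18}\Bigr)<0.12.
$$

Proposition 1(b) now yields $\langle H^2/F\rangle\le1.12\langle1\rangle+o(1)$. By Cauchy–Schwarz and Proposition 1(a),

$$
\frac\pi4-o(1)\le\langle H\rangle^2\le\langle F\rangle\,\langle H^2/F\rangle\le\langle F\rangle\Bigl(\frac{1.12\,q}\nu+o(1)\Bigr).
$$

Since $\pi/4.48>0.7$, we have $\liminf\langle F\rangle\ge0.7\nu/q$. Proposition 1(c) gives the first bound.

### C. The Second Bound in (9)

Put $z=\nu/q$. By Proposition 1(c) and $\nu\ge\lambda$, it suffices to prove

$$
\liminf\,\langle kx+x^2/2\rangle\ge0.78+z/2.
\tag{14}
$$

We have just shown that the left side is at least $1+0.35z$, which settles the case $z\le1$. Assume $z>1$, and put

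$$
\theta=\frac35,\qquad\alpha=1+\theta,\qquad\chi(s)=\frac s{1-e^{-\alpha s}},\qquad t=\frac{\chi(z)}{\chi(x)}.
$$

For $V(k)=e^{-\theta k}$, formula (5) gives

$$
V(k)-\mathbb E_kV(\xi_x)=(e^{-\theta k}-1/\alpha)(1-e^{-\alpha x}).
$$

As $xt=\chi(z)(1-e^{-\alpha x})$, Proposition 1(b) shows that $Z=(\alpha e^{-\theta k}-1)xt$ satisfies $\langle Z\rangle\to0$. The inequality $\alpha e^{-\theta k}t\ge1+\ln\alpha-\theta k+\ln t$ gives

$$
\theta kx\ge x\ln\alpha-B-Z,\qquad B=x(t-1-\ln t).
\tag{15}
$$

We claim that $B\le\theta(x-z)^2/2$. Fix $x$ and replace $z$ by a variable $s$. Then $B$ vanishes at $s=x$, and

$$
\frac{\partial B}{\partial s}=(1-e^{-\alpha x})\,\ell(s)\,\bigl(\chi(s)-\chi(x)\bigr),\qquad
\ell(s)=\frac{\chi'(s)}{\chi(s)}=\frac1s-\frac\alpha{e^{\alpha s}-1}.
$$

The function $\chi$ increases and $\chi(s)-s$ decreases, so $|\chi(s)-\chi(x)|\le|s-x|$. It remains to show that $(1-e^{-\alpha x})\ell(s)\le\theta$ for $s$ between $x$ and $z$.

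- If $x\ge z$, then $s\ge1$. Since $\ell'(s)=-s^{-2}+\alpha^2/(4\sinh^2(\alpha s/2))<0$, we have $\ell(s)\le\ell(1)<0.596$.
- If $x<z$, then $s\ge x$, and
$$
(1-e^{-\alpha x})\ell(s)\le(1-e^{-\alpha s})\ell(s)=\frac1s\int_0^{\alpha s}ue^{-u}\,du\le\frac\alpha e<0.589.
$$

This proves the claim. Averaging (15) gives

$$
\liminf\,\bigl\langle kx+(x-z)^2/2\bigr\rangle\ge\frac{\ln\alpha}\theta>0.78.
$$

Finally, $\langle(x-z)^2\rangle=\langle x^2\rangle-z+o(1)$, because $\langle x\rangle=1$ and $\langle1\rangle\to1/z$. This proves (14). ∎

## Appendix D: Proof of Theorem 2

Throughout, $\sigma>0$ is small and $a=\sigma^{2/3}$. The function $F$ increases in both arguments. It satisfies $F(0,x)\sim x^3/3$ as $x\to0$, and $F\le x^2(k+x/3)$ because $\mathbb E_k\xi_s\le k+s$.

### A. Lower Bound

Define the decreasing function

$$
b_\sigma(k)=\frac16\ln^+\frac2{k+a}+\frac{3a}{k+a}.
$$

We claim that for all $k,x>0$,

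$$
2\sigma H\le F+\sigma^2\bigl(1+b_\sigma(k)-b_\sigma(k+x)\bigr).
\tag{16}
$$

If $k\ge1$, then $H^2\le F$ by (12), and (16) follows. Let $k<1$. By (11) and (12),

$$
\frac{H^2}F\le1+\frac x{6k+2x}\le\frac32.
\tag{17}
$$

With $v=\sqrt F/\sigma$, we get $2\sigma H-F\le\sigma^2(\sqrt6\,v-v^2)$. This is at most $\sigma^2$ unless $\frac12\le v\le2$.

In that remaining range, $F(0,x)\le4\sigma^2$ forces $x\le3a$, and $\sigma^2/4\le F\le(k+x)^3/3$ forces $k+x\ge0.9a$. Hence $k+a\le5(k+x/3)$, and

$$
\frac x{6k+2x}-\frac x{6(k+x+a)}=\frac{x(2x/3+a)}{6(k+x/3)(k+x+a)}\le\frac{3a}{k+a}-\frac{3a}{k+x+a}.
$$

Also $\frac x{k+x+a}\le\ln\frac{k+x+a}{k+a}$ and $k+x+a\le2$. Therefore $\frac x{6k+2x}\le b_\sigma(k)-b_\sigma(k+x)$. Now (16) follows from (17) and $2\sigma H\le F+\sigma^2H^2/F$.

Since $\mathbb E_kb_\sigma(\xi_x)\le b_\sigma(k+x)+x\,b_\sigma(0)$, averaging (16) and using Proposition 1 gives

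$$
\liminf\,\langle F\rangle\ge\sigma\sqrt\pi-\sigma^2\Bigl(\frac q\nu+b_\sigma(0)\Bigr),\qquad b_\sigma(0)=\frac19\ln\frac1\sigma+O(1).
$$

The mean of $q_i/\nu$ over the nodes is at most $p/(N\nu)\le1/\rho$. Take $\sigma=\rho\sqrt\pi/2$ and note that $\nu R_P\to\rho/2$ as $N\to\infty$. Proposition 1(c) yields

$$
c^-(\rho)\ge\frac\pi4\bigl(1-\rho\,b_\sigma(0)\bigr)=\frac\pi4\Bigl(1-\frac\rho9\ln\frac1\rho+O(\rho)\Bigr).
$$

### B. An Ideal Rule for One Node

Let $0<h\le a/2$, and let $L\in[\frac12,1]$ be a multiple of $h$. Start $\xi$ from its stationary law, which is exponential with mean $1$, and inspect it instantaneously at time $0$. After an inspection that finds age $k$, wait for the smallest multiple $x$ of $h$ with $F(k,x)\ge\sigma^2$, and inspect again. The last interval is cut at $L$.

In this part, $\langle\cdot\rangle$ denotes the average over $[0,L]$. By stationarity, the right side of (7) equals $\int_0^\infty e^{-u}f(u)\,du$ exactly.

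Every interval has $x\le2a$. Since $\partial F/\partial x=2G$ increases in $x$, we also have $F\le\sigma^2+2hG$. Thus

$$
\langle F\rangle\le\sigma^2\langle1\rangle+2h.
\tag{18}
$$

To bound $\langle1\rangle$, put

$$
r=\frac{\int_0^x\sqrt{k+s}\,ds}{x\sqrt{k+x/3}}.
$$

By Jensen's inequality, the mean of $\sqrt{k+s}$ over $(0,x)$ lies between $\sqrt{k+4x/9}$ and $\sqrt{k+x/2}$. For the lower estimate, apply it to the norm of the vector $(\sqrt k,\sqrt s)$. Hence $1\le r\le2$. Moreover, for $t=x/k\le1$,

$$
r\ge\frac{1+t/4-t^2/24}{1+t/6}\ge1+\frac{t(1-t)}{12}.
$$

Let $\varphi(u)=\frac1{12u}(1-4a/u)^+$. We claim that

$$
r\ge1+\int_0^x\mathbb E_k\varphi(\xi_s)\,ds.
$$

After an arrival within the interval, the age is at most $2a$, where $\varphi$ vanishes. If $k+x\le4a$, the integral is therefore zero. Otherwise $k>2a\ge x$, so $x/k\le4a/(k+s)$ for $0\le s\le x$. This gives $\varphi(k+s)\le\frac1{12k}(1-x/k)$ and proves the claim.

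On every interval but the last, $F\ge\sigma^2$, and so

$$
\frac H\sigma\ge\frac H{\sqrt F}\ge e^{-x}r\ge r-2x.
$$

On the last interval, $H/\sigma\ge0\ge r-2$. Averaging gives

$$
\frac{\sqrt\pi}{2\sigma}\ge\langle1\rangle+\int_0^\infty e^{-u}\varphi(u)\,du-2-\frac2L\ge\langle1\rangle+\frac1{18}\ln\frac1\sigma-C
$$

for an absolute constant $C$. For small $\rho$, choose $\sigma$ so that $\frac{\sqrt\pi}{2\sigma}-\frac1{18}\ln\frac1\sigma+C=\frac1\rho-1$. Then, uniformly in $h$ and $L$,

$$
\langle1\rangle\le\frac1\rho-1,\qquad\frac{\sigma^2}{\rho^2}=\frac\pi4\Bigl(1-\frac\rho9\ln\frac1\rho+O(\rho)\Bigr).
\tag{19}
$$

### C. Implementing the Rule on the Shared Channel

Fix $\rho$ and an integer $J\ge2/a$. Group the slots into *cells* of $\lfloor1/(J\nu)\rfloor$ slots. The scaled cell length $h$ is at most $1/J$ and tends to $1/J$ as $N\to\infty$. Each node divides time into *epochs* of $J$ cells, with an independent uniform offset.

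For comparison, run the ideal rule on each node's arrivals, restarting it in every epoch with $L=Jh$. The initial age is forgotten at the first arrival, so long-run averages may be computed with $\xi$ stationary. The ideal inspections of different nodes are independent. Each node has one at a given cell boundary with probability $h\langle1\rangle$.

The AP acts as follows.

1. Independently with probability $\rho/2$, a slot is a *background* slot. It is given to a uniformly chosen node, and its outcome is ignored for scheduling.
2. In the other slots of a cell, the AP polls the *active* nodes that had an ideal inspection at the start of the cell, each until a delivery occurs.
3. Every node becomes active at the start of its epoch. It becomes inactive if it is due but not served within the cell, or if its timestamp shows an arrival since the cell began.

The configurations of points inside slots can be part of the AP's own randomness. Thus the AP knows the ages found by the ideal rule for each active node, and this is a valid policy.

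The number of ideal inspections at a cell boundary is binomial with mean at most $hN(1/\rho-1)$. The number of non-background slots in the cell in which a poll would succeed is binomial with mean $(1+o(1))\,hN(1/\rho-\frac12)$. Say that the cell *overflows* if the first number exceeds the second. By Chebyshev's inequality, this has probability $o(1)$ as $N\to\infty$.

Call a slot *bad* for a node if any of the following holds:

- the slot lies in the first cell of the node's epoch;
- a cell of that epoch overflows;
- the node has an arrival within time $h$ after one of its ideal inspections in that epoch.

A slot is bad with probability at most $1/J+h/\rho+o(1)$.

Let $\Delta(s)$ be the scaled AoI under the ideal rule. Its time average is $\langle kx+x^2/2\rangle=1+\langle F\rangle/2$. In a slot $t$ that is not bad, the AP holds a packet at least as fresh as the one the ideal rule held one cell earlier. Hence

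$$
\nu D_t\le\Delta(\nu t-h)+h+\nu.
$$

Background deliveries occur with probability $\lambda/2$ per slot, independently of the arrivals. So $\mathbb E(\nu D_t)^2$ is bounded by an absolute constant for large $N$. Applying Cauchy–Schwarz on the bad slots gives

$$
\nu R^*\le1+\frac{\langle F\rangle}2+h+\nu+O\Bigl(\sqrt{1/J+h/\rho+o(1)}\Bigr).
$$

Let $N\to\infty$ and then $J\to\infty$. Since $\nu R_A\to1$ and $\nu R_P\to\rho/2$, inequalities (18) and (19) give $c^+(\rho)\le\sigma^2/\rho^2$. By (19), this matches the lower bound of Part A.

Finally, the expansion shows that $c^+(\rho)<\pi/4$ for all small $\rho>0$. Together with Theorem 1, this proves the last assertion. ∎
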